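# A short convergence proof for the derivative-free $\mathcal{VU}$-algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hare, Planiden and Sagastizábal introduced a derivative-free $\mathcal{VU}$-algorithm for convex finite-max functions and stated a global convergence theorem for it. We give a short, self-contained convergence proof, made of two inequalities for the proximal step and one telescoping sum. The original statement needs a correction: explicit examples show that the Newton step can cause cycling, and that with a zero stopping tolerance the iterates can converge to a nonoptimal point. Under two conditions, each enforced by a one-line safeguard, we obtain all the original conclusions in a stronger form and for a larger class of functions. Neither condition can be dropped.

## 1 Introduction

The problem studied here is
$$\min_{x\in\mathbb R^n}f(x),\qquad f=\max\{f_1,\dots,f_p\},$$
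where $f$ is convex, the subfunctions $f_i$ are smooth, and an oracle supplies the values $f_i(x)$ but no derivatives.

When subgradients are available, one can apply the $\mathcal{VU}$-algorithm of Mifflin and Sagastizábal [11]. It alternates approximate proximal steps ($\mathcal V$-steps) with Newton steps in a subspace along which $f$ is smooth ($\mathcal U$-steps). Hare, Planiden and Sagastizábal [8] built a derivative-free version, DFO-VU, on the inexact proximal routine of [7]. The method produces iterates $x_k$, sampling radii $\varepsilon_k$ and aggregate subgradients $s_k$, and has tolerances $\delta,\varepsilon_{\min}\ge0$. Their main theorem makes the following assertion, under assumptions recalled in Section 1.2.

**Claim 1.1** ([8, Theorem 4.9]). *A run of DFO-VU either stops with $\|s_{k+1}\|\le\sqrt\delta$ and $\varepsilon_k\le\varepsilon_{\min}$, or has the following properties:*

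1. *$\liminf\|s_k\|=0$;*
2. *$\varepsilon_k\to0$;*
3. *$0\in\partial f(\bar x)$ for each cluster point $\bar x$ of a subsequence of iterates along which $s_k\to0$.*

**As printed, this claim is false**, so it cannot be proved without a correction. The argument for infinitely many serious steps [8, Theorem 4.6] takes two things for granted. One is that the decrease gained in those steps is not lost between them. The other is that the radius keeps being halved. Each can fail, even for a maximum of two strongly convex quadratics.

We supply what is missing as conditions (H1) and (H2) of Section 3. Under them, Theorem 3.2 shows that a nonterminating run satisfies $s_k\to0$, $\varepsilon_k\to0$ and $f(x_k)\to\min f$. In particular, Claim 1.1 holds in full, for all tolerances, once two one-line safeguards are added to the algorithm.

After fixing notation and assumptions, we recall the algorithm in Section 2 and compare our argument with earlier ones. Section 3 contains the proof, Section 4 the counterexamples, and Section 5 some closing comments. All references to the text of [7] and [8] are to the arXiv versions.

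### 1.1 Notation

The norm is Euclidean, $e_1,\dots,e_n$ are the coordinate vectors, and $\partial f$ is the convex subdifferential. The active set at $z$ is $A(z)=\{i:f_i(z)=f(z)\}$. The forward-difference gradient $\nabla_\varepsilon f_i(z)$ has coordinates $(f_i(z+\varepsilon e_l)-f_i(z))/\varepsilon$.

### 1.2 Assumptions

Two assumptions are in force throughout.

**Assumption 1.2.** The function $f$ is convex, and each $f_i:\mathbb R^n\to\mathbb R$ has a locally Lipschitz gradient.

**Assumption 1.3.** Each set $\{x:f(x)\le\beta\}$ is compact.

Thus $f$ attains its minimum. The $f_i$ need not be convex. In [8] it is also assumed that the $f_i$ have locally Lipschitz Hessians and that the active gradients at each point are affinely independent. Our proof uses neither property, and our counterexamples have both.

## 2 Inexact subgradients and the algorithm

The algorithm works with the first of the two averages
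$$g^\varepsilon(z)=\frac1{|A(z)|}\sum_{i\in A(z)}\nabla_\varepsilon f_i(z),\qquad g(z)=\frac1{|A(z)|}\sum_{i\in A(z)}\nabla f_i(z).$$
We need only the following standard facts about them.

**Lemma 2.1.** *We have $g(z)\in\partial f(z)$ for all $z$. Given $\varepsilon_0>0$ and a bounded set $X$, there is a constant $L$ such that*
$$\|g(z)\|\le L,\qquad\|g^\varepsilon(z)-g(z)\|\le L\varepsilon\qquad(z\in X,\ 0<\varepsilon\le\varepsilon_0).$$

*Proof.* For $i\in A(z)$, $w\in\mathbb R^n$ and $0<t\le1$,
$$f_i(z+t(w-z))-f_i(z)\le f(z+t(w-z))-f(z)\le t\,(f(w)-f(z)).$$
Dividing by $t$ and letting $t\to0$ gives $\nabla f_i(z)\in\partial f(z)$, and hence $g(z)\in\partial f(z)$. By the mean value theorem, coordinate $l$ of $\nabla_\varepsilon f_i(z)$ equals coordinate $l$ of $\nabla f_i$ at a point within distance $\varepsilon$ of $z$. The estimates follow because each $\nabla f_i$ is bounded and Lipschitz on bounded sets. ∎

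### 2.1 The DFO $\mathcal{VU}$-algorithm

Here is the method of [8, Section 3.1] in condensed notation.

**Step 0 (Initialization).** Choose $x_0\in\mathbb R^n$, $\varepsilon_0>0$, $r>0$, $m\in(0,1)$ and $\delta,\varepsilon_{\min}\ge0$. Set $k=0$.

**Step 1 ($\mathcal V$-step).** Write $x=z_0=x_k$ and $\varepsilon=\varepsilon_k$. For $j=0,1,\dots$, do the following.

- *Cut.* Let $E_j=f(z_j)+g^\varepsilon(z_j)^\top(x-z_j)-f(x)$. If $E_j\le0$, put $g_j=g^\varepsilon(z_j)$. Otherwise tilt the slope to
$$g_j=g^\varepsilon(z_j)-E_j\frac{x-z_j}{\|x-z_j\|^2}.\tag{1}$$
Define $\ell_j(w)=f(z_j)+g_j^\top(w-z_j)$. By construction $\ell_j(x)\le f(x)$.
- *Model.* Put $\varphi_0=\ell_0$. For $j\ge1$, let $\varphi_j$ be the maximum of $\ell_0$, $\ell_j$, the aggregate $a_{j-1}$, and any selection of $\ell_1,\dots,\ell_{j-1}$.
- *Proximal point.* Let $z_{j+1}$ minimize $\varphi_j+\frac r2\|\cdot-x\|^2$, and define the aggregate
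$$a_j(w)=\varphi_j(z_{j+1})+r(x-z_{j+1})^\top(w-z_{j+1}).$$
- *Exit test.* If $f(z_{j+1})-\varphi_j(z_{j+1})\le\varepsilon^2/r$, put $x_{k+1}=z_{j+1}$ and $s_{k+1}=r(x_k-x_{k+1})$, and go to Step 2.

**Step 2 (Stopping test).** Stop if $\|s_{k+1}\|^2\le\delta$ and $\varepsilon_k\le\varepsilon_{\min}$.

**Step 3 (Update).** The step is *serious* if $f(x_k)-f(x_{k+1})\ge\frac m{2r}\|s_{k+1}\|^2$, and *null* otherwise. If it is serious and $\|s_{k+1}\|^2>\delta$, keep $\varepsilon_{k+1}=\varepsilon_k$. In all other cases put $\varepsilon_{k+1}=\varepsilon_k/2$. Increase $k$ by one. Go to Step 4 after a serious step and to Step 1 after a null step.

**Step 4 ($\mathcal U$-step).** Let the columns of $U$ be an orthonormal basis of the space orthogonal to all differences $\nabla_{\varepsilon_k}f_i(x_k)-\nabla_{\varepsilon_k}f_{i'}(x_k)$ with $i,i'\in A(x_k)$. For each active $i$, take the Hessian of least Frobenius norm among quadratics interpolating $f_i$ at $x_k$ and the points $x_k\pm\varepsilon_ke_l$. Let $H$ be the average of these Hessians. Put
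$$x_{k+1}=x_k-U(U^\top HU)^{-1}U^\top g^{\varepsilon_k}(x_k),\qquad\varepsilon_{k+1}=\varepsilon_k.$$
Increase $k$ by one and go to Step 1.

**Note.** The pseudocode in [8] misprints the sign in (1). The minus sign is the one derived in [7, Section 3.1], and it gives the property $\ell_j(x)\le f(x)$ on which both papers rely. We take $\varepsilon_0>0$ so that the difference quotients are defined. The formula in Step 4 plays no part in our proof, so a singular matrix there may be handled by any convention.

### 2.2 Comparison with earlier arguments

The only previous analysis of DFO-VU known to us is that of [8]. It imports the study of the inner loop from [7] and introduces a two-parameter approximate subdifferential. It characterizes that object through projections and approximate directional derivatives, treats finitely and infinitely many serious steps separately, and passes to the limit using a continuity theorem of Asplund and Rockafellar [1].

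The proof below needs no approximate subdifferential and no set-valued limit, because it compares function values directly. It also needs no distinction according to the number of serious steps, because one potential decreases at serious and null steps alike. The inner loop is treated in full.

Several ingredients are borrowed.

- Finiteness of the inner loop comes from the classical increase of the model's optimal value [5, 9]. See also [7, Lemma 4.7] and, for exact subgradients, the recent account [10].
- Our estimate for the tilt is a cruder form of [7, Lemma 3.1], and inequality (2) occurs inside the proof of [8, Lemma 4.7].
- Adding a multiple of the squared radius to the objective is a known device in trust-region analysis [4, 6]. So is comparing the radius with the model gradient, as in (H2); see [3].
- Guarding Newton steps by a condition on function values, as in (H1), follows [2, 11].

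## 3 Convergence

One lemma contains everything we need about the $\mathcal V$-step. Its two inequalities come from evaluating the last aggregate at the centre $x$ and at a comparison point $w$.

**Lemma 3.1.** *A $\mathcal V$-step with centre $x$ and radius $\varepsilon\in(0,\varepsilon_0]$ ends after finitely many inner iterations. Its output $(x^+,s)$ satisfies*
$$f(x^+)\le f(x)-\frac{\|s\|^2-\varepsilon^2}{r}.\tag{2}$$
*Moreover, for each bounded set $X$ there is a constant $C$, depending only on $f,X,r,\varepsilon_0$, such that*
$$f(x^+)\le f(w)+C(\|s\|+\varepsilon)\qquad\text{whenever }x,w\in X.\tag{3}$$

*Proof.* Fix a bounded set $X$ and let $x\in X$. Optimality of $z_{j+1}$ means $r(x-z_{j+1})\in\partial\varphi_j(z_{j+1})$, that is, $a_j\le\varphi_j$. Induction on $j$ then gives
$$a_j\le\varphi_j\le\max_{i\le j}\ell_i.\tag{4}$$
Evaluating at $x$, we obtain
$$\varphi_j(z_{j+1})+r\|z_{j+1}-x\|^2\le f(x).\tag{5}$$

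*Uniform bounds.* Since $\varphi_j(z_{j+1})\ge\ell_0(z_{j+1})\ge f(x)-\|g_0\|\|z_{j+1}-x\|$, inequality (5) yields $\|z_{j+1}-x\|\le\|g_0\|/r$. Here $g_0=g^\varepsilon(x)$. By Lemma 2.1, all the $z_j$ therefore lie in a bounded set $X'\supseteq X$ that does not depend on $x$ or $\varepsilon$. Let $D$ be its diameter and $L$ its constant from Lemma 2.1.

The subgradient inequality at $z_j$ gives
$$E_j\le(g^\varepsilon(z_j)-g(z_j))^\top(x-z_j)\le L\varepsilon\|x-z_j\|.$$
So the tilt (1) moves the slope by at most $L\varepsilon$, and
$$\|g_j-g(z_j)\|\le2L\varepsilon.\tag{6}$$

*Finiteness.* Let $v_j=\varphi_j(z_{j+1})+\frac r2\|z_{j+1}-x\|^2$, so that $v_j\le f(x)$ by (5). For $j\ge1$ we have $\varphi_j\ge a_{j-1}$, and completing the square gives
$$v_j\ge a_{j-1}(z_{j+1})+\tfrac r2\|z_{j+1}-x\|^2=v_{j-1}+\tfrac r2\|z_{j+1}-z_j\|^2.$$
If the loop never ended, this would force $z_{j+1}-z_j\to0$. Using $\varphi_j\ge\ell_j$, the subgradient inequality at $z_{j+1}$ and the boundedness of the slopes, we would get
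$$\frac{\varepsilon^2}{r}<f(z_{j+1})-\varphi_j(z_{j+1})\le(g(z_{j+1})-g_j)^\top(z_{j+1}-z_j)\to0,$$
which is impossible.

*The two inequalities.* At the last inner iteration $j$ we have $x^+=z_{j+1}$ and $f(x^+)-\varepsilon^2/r\le\varphi_j(x^+)$. Together with (5), this is (2). For $w\in X$, estimate (6) and the subgradient inequality give $\ell_i(w)\le f(w)+2LD\varepsilon$ for all $i\le j$. Hence, by (4),
$$f(x^+)-\frac{\varepsilon^2}r-D\|s\|\le a_j(w)\le f(w)+2LD\varepsilon.$$
This proves (3) with $C=D+2LD+\varepsilon_0/r$. ∎

Let $K$ be the set of indices $k$ for which $x_{k+1}$ is produced by a $\mathcal V$-step. The vector $s_{k+1}$ is defined only for $k\in K$, and its limits are taken along $K$. The two conditions on a nonterminating run are as follows.

**(H1)** The total increase caused by $\mathcal U$-steps is finite:
$$\Gamma:=\sum_{k\notin K}\max\{0,\,f(x_{k+1})-f(x_k)\}<\infty.$$

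**(H2)** There is $\gamma>0$ such that $\|s_{k+1}\|\ge\gamma\varepsilon_k$ whenever $k\in K$ and $\varepsilon_{k+1}=\varepsilon_k$.

Condition (H2) is automatic when $\delta>0$: by Step 3, it holds with $\gamma=\sqrt\delta/\varepsilon_0$.

**Theorem 3.2.** *Under Assumptions 1.2 and 1.3, DFO-VU either stops with $\|s_{k+1}\|\le\sqrt\delta$ and $\varepsilon_k\le\varepsilon_{\min}$, or generates an infinite sequence $\{x_k\}$. In the second case, if (H1) and (H2) hold, then $\{x_k\}$ is bounded,*
$$s_k\to0,\qquad\varepsilon_k\to0,\qquad f(x_k)\to\min f,$$
*and every cluster point $\bar x$ of $\{x_k\}$ satisfies $0\in\partial f(\bar x)$.*

*Proof.* The alternative follows from Step 2 and the finiteness of each $\mathcal V$-step. Consider an infinite run. Every $\mathcal U$-step directly follows a $\mathcal V$-step, so $K$ is infinite. Put
$$\Psi_k=f(x_k)+\frac{2\varepsilon_k^2}r.$$
We claim that
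$$\Psi_k-\Psi_{k+1}\ge\frac m{2r}\|s_{k+1}\|^2\qquad(k\in K).\tag{7}$$
For a serious step this follows from its definition and $\varepsilon_{k+1}\le\varepsilon_k$. For a null step, halving the radius lowers the second term of $\Psi_k$ by $3\varepsilon_k^2/(2r)$, which covers the error $\varepsilon_k^2/r$ in (2).

The $\mathcal U$-steps raise $\Psi$ by at most $\Gamma$ in total. Summing over the first $N$ steps gives
$$f(x_N)+\frac m{2r}\sum_{k\in K,\ k<N}\|s_{k+1}\|^2\le\Psi_0+\Gamma.$$
By Assumption 1.3, the iterates are bounded and the series converges, so $s_k\to0$. If the radius were eventually constant, (H2) would keep $s_k$ away from zero. The radius is therefore halved infinitely often, and $\varepsilon_k\to0$.

Now apply (3), taking for $w$ a minimizer and for $X$ a bounded set containing $w$ and all iterates. It gives $f(x_{k+1})\to\min f$ along $K$. Each remaining step follows a $\mathcal V$-step, and the increases it can cause tend to zero by (H1). Hence $f(x_k)\to\min f$ along the whole sequence. By continuity, every cluster point minimizes $f$. ∎

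**Corollary 3.3.** *Claim 1.1 holds, with the stronger conclusions of Theorem 3.2, in each of the following situations.*

1. *The run has finitely many serious steps.*
2. *We have $\delta>0$, and no $\mathcal U$-step increases $f$.*
3. *The tolerances $\delta,\varepsilon_{\min}\ge0$ are arbitrary, and two safeguards are added: Step 4 puts $x_{k+1}=x_k$ if the Newton point has a larger value than $x_k$, and Step 3 uses $\max\{\delta,\varepsilon_k^2\}$ in place of $\delta$.*

*In each situation, the run terminates if both tolerances are positive.*

*Proof.* In the first situation, (H1) and (H2) concern finitely many indices, and $s_{k+1}\ne0$ whenever Step 3 keeps the radius. In the second, $\Gamma=0$ and $\gamma=\sqrt\delta/\varepsilon_0$. In the third, $\Gamma=0$ and $\gamma=1$. The proof of Theorem 3.2 applies unchanged to this variant, since the radius is still either kept or halved, and is halved at every null step. Finally, for positive tolerances, the limits $s_k\to0$ and $\varepsilon_k\to0$ would trigger Step 2. ∎

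**Remark 3.4.** Lemma 3.1 also shows what survives for the unmodified algorithm without (H1) and (H2).

Property 2 of Claim 1.1 always implies property 3. Indeed, suppose that $x_{k+1}\to\bar x$ and $s_{k+1}\to0$ along a subsequence. The corresponding centres $x_k=x_{k+1}+s_{k+1}/r$ are bounded, so (3) gives $f(\bar x)=\min f$.

When $\delta=0$, property 2 implies property 1 as well. A halving then occurs either with $s_{k+1}=0$ or at a null step, where (2) gives $\|s_{k+1}\|^2<2\varepsilon_k^2$. Thus, for $\delta=0$, a nonterminating run satisfies Claim 1.1 exactly when its radius is halved infinitely often.

## 4 Counterexamples

Both functions below are maxima of two strongly convex quadratics whose gradients differ by a nonzero constant vector. They therefore satisfy all the assumptions of [8].

In both runs, every $\mathcal V$-step exits at $j=0$ with $z_1=x-g^\varepsilon(x)/r$, so the tilt and the choice of bundle play no role. Only one subfunction is active at each iterate, so we may take $U=I$. The interpolation conditions in Step 4 fix the diagonal of the Hessian and leave its other entries free. Hence $H$ is the diagonal part of the Hessian of the active quadratic.

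**Example 4.1 (Condition (H1) cannot be dropped).** On $\mathbb R$, take
$$f(x)=\max\{\tfrac12x^2+5x,\ \tfrac12x^2-5x\},\qquad x_0=2,\quad\varepsilon_0=6,\quad r=10,$$
with any $m\in(0,1)$, $\delta\in[0,100)$ and $\varepsilon_{\min}\ge0$. For $x\ne0$ and $\varepsilon=6$, we have $g^\varepsilon(x)=x+3+5\operatorname{sgn}x$ and $H=1$. The $\mathcal U$-step thus sends every positive point to $-8$ and every negative point to $2$. The $\mathcal V$-steps from these two points are as follows.

| $x$ | $s=g^\varepsilon(x)$ | $z_1$ | $f(z_1)-\ell_0(z_1)$ | $f(x)-f(z_1)$ |
|---|---|---|---|---|
| $2$ | $10$ | $1$ | $3.5$ | $6.5$ |
| $-8$ | $-10$ | $-7$ | $-2.5$ | $12.5$ |

Both pass the exit test, since $\varepsilon^2/r=3.6$. Both are serious, since $m\|s\|^2/(2r)=5m<5$. As $\|s\|^2=100>\delta$, the algorithm neither stops nor reduces the radius. It repeats the cycle
$$2\ \xrightarrow{\ \mathcal V\ }\ 1\ \xrightarrow{\ \mathcal U\ }\ -8\ \xrightarrow{\ \mathcal V\ }\ -7\ \xrightarrow{\ \mathcal U\ }\ 2$$
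with $\|s_k\|=10$ and $\varepsilon_k=6$. Condition (H2) holds, but properties 1 and 2 of Claim 1.1 fail.

Differencing error is not the cause. With exact proximal and Newton steps, the same $f$ and $r$ give the cycle $5,\ \frac{45}{11},\ -5,\ -\frac{45}{11},\ 5$.

**Example 4.2 (Condition (H2) cannot be dropped).** On $\mathbb R^2$, let $q(a,b)=a^2-ab+b^2$ and $\mathbf 1=(1,1)$. Take
$$f(a,b)=\max\{q(a,b),\ q(a,b)+a+b\},\qquad x_0=-2\cdot\mathbf 1,\quad\varepsilon_0=1,\quad r=2,\quad\delta=0,$$
with any $m\in(0,1)$ and $\varepsilon_{\min}\ge0$. The unique minimizer is the origin.

At $x=-(1+u)\mathbf 1$ with $0<u\le1$, only $q$ is active. For $\varepsilon=1$ we have
$$f(x)=(1+u)^2,\qquad g^\varepsilon(x)=-u\mathbf 1,\qquad H=2I.$$
The Newton point and the first proximal point $z_1$ both equal $-(1+u/2)\mathbf 1$. The exit test is passed because $f(z_1)-\ell_0(z_1)=u^2/4-u<0$. The $\mathcal V$-step is serious because
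$$f(x)-f(z_1)=u+\tfrac34u^2\ge\tfrac m2u^2=\tfrac m{2r}\|s\|^2.$$
Since $\|s\|^2=2u^2>\delta$, the algorithm continues with the same radius. By induction,
$$x_k=-(1+2^{-k})\mathbf 1,\qquad\varepsilon_k=1.$$
Every step decreases $f$, so (H1) holds, and $s_k\to0$. Yet the iterates converge to $-\mathbf 1$, which is not a minimizer. Properties 2 and 3 of Claim 1.1 fail.

## 5 Conclusion

Global convergence of DFO-VU rests on inequalities (2) and (3). The first makes $f(x_k)+2\varepsilon_k^2/r$ decrease at every $\mathcal V$-step. The second turns small values of $\|s_k\|$ and $\varepsilon_k$ into near-optimality. Affine independence, second derivatives and the $\mathcal{VU}$-decomposition are not needed for this.

Some control of the Newton steps and of the radius is needed, as the examples show. The safeguards of Corollary 3.3 provide it, and for $\delta>0$ the first of them is enough. We have not examined their effect on the local speed of the method.

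## References

1. Asplund, E., Rockafellar, R.T.: Gradients of convex functions. Trans. Amer. Math. Soc. **139**, 443–467 (1969)
2. Bareilles, G., Iutzeler, F., Malick, J.: Newton acceleration on manifolds identified by proximal-gradient methods. arXiv:2012.12936 (2020)
3. Chaudhry, A., Scheinberg, K.: On complexity of model-based derivative-free methods. arXiv:2510.14935 (2025)
4. Chen, R., Menickelly, M., Scheinberg, K.: Stochastic optimization using a trust-region method and random models. Math. Program. **169**, 447–487 (2018)
5. Correa, R., Lemaréchal, C.: Convergence of some algorithms for convex minimization. Math. Program. **62**, 261–275 (1993)
6. Demirci, F., Sabug Jr., L., Fasel, U., Kerrigan, E.C.: Quadratic envelope search for evaluation-efficient derivative-free optimization. arXiv:2611.38216 (2026)
7. Hare, W., Planiden, C.: Computing proximal points of convex functions with inexact subgradients. arXiv:1611.00724 (2016). Journal version in Set-Valued Var. Anal.
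8. Hare, W., Planiden, C., Sagastizábal, C.: A derivative-free $\mathcal{VU}$-algorithm for convex finite-max problems. arXiv:1903.11184 (2019). Journal version in Optim. Methods Softw.
9. Kiwiel, K.C.: Proximity control in bundle methods for convex nondifferentiable minimization. Math. Program. **46**, 105–122 (1990)
10. Liao, F.-Y., Zheng, Y.: Revisiting proximal bundle methods: improved rates under Hölder smoothness. arXiv:2609.15806 (2026)
11. Mifflin, R., Sagastizábal, C.: A $\mathcal{VU}$-algorithm for convex minimization. Math. Program. **104**, 583–608 (2005)
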